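\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}

\title{On the Linear Classes of Multiagent Games\\ with Unique Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a linear space of finite games \emph{sharp} if it contains all action costs and almost every game in it has a unique mixed Nash equilibrium. Zero-sum polymatrix games form a sharp space, and we prove three converses. First, a space that contains the costs and is invariant under renaming actions is sharp if and only if the agents split into layers, each playing a weighted zero-sum polymatrix game determined by the earlier layers. Second, with no invariance assumed, a sharp space has dimension at most $N-1$ (modulo non-strategic payoffs), where $N$ is the number of pure profiles, and we determine all spaces attaining this bound. Third, on a connected network with an odd cycle and at least three actions per agent, a sharp space containing one game in general position consists of weighted zero-sum polymatrix games. This fails on bipartite networks. All three proofs use a parity law that uniqueness itself forces. Finally, for zero-sum networks in which only some agents have costs, we show that generic uniqueness is equivalent to a matching condition.
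\end{abstract}

\section{Introduction}

Aumann singled out two-agent zero-sum games as a rare setting in which game theory makes a sharp and unique prediction \cite{Aumann}. Bailey \cite{Bailey} asked how much of this survives with many agents, and sought a general method for deciding which classes of games have unique equilibria. For polymatrix games with unconstrained strategies, he showed that an analytic class has unique equilibria either almost always or never. He also found that zero-sum games have a special obstruction: uniqueness requires the combined strategy space to have even dimension.

When strategies are probability vectors, the question is of a different kind. Uniqueness and multiplicity both occur on open sets, already among $2\times2$ games, so no single example can certify a class. In this paper we study the question for linear classes of arbitrary finite games, not only polymatrix games. We find that the role of parity is reversed. Once action costs are allowed to vary, \emph{every} linear class with generically unique equilibria obeys Bailey's parity law, and under broad conditions this law forces the games to be zero-sum.

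Most earlier work runs in the other direction, from structure to uniqueness. Classical sufficient conditions are due to Gale and Nikaido \cite{GN} and Rosen \cite{Rosen}. Cai, Candogan, Daskalakis and Papadimitriou \cite{Cai} showed that zero-sum polymatrix games have convex sets of equilibria. The parity of supports in symmetric zero-sum games goes back to Kaplansky \cite{Kaplansky}; see also \cite{Brandl}, and \cite{GKF} for its relation to matchings. Linear spaces of games were studied through decompositions in \cite{CMOP}. The converses that we know of concern two agents and other properties: Moulin and Vial \cite{MV} characterize strategically zero-sum games by the failure of correlation to improve on an equilibrium, and Adler, Daskalakis and Papadimitriou \cite{ADP} show that strictly competitive games are zero-sum up to affine changes. We know of no earlier result that derives zero-sum structure from generic uniqueness.

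\subsection{Our Contributions}

A \emph{class} is a linear space of finite games that contains all action costs. It is \emph{sharp} if almost every game in it has a unique equilibrium. We first use standard index theory \cite{Shapley,GPS,Robinson} to give a test for sharpness. The test shows that in every sharp class, the equilibrium generically lies on a face of even dimension (Theorem \ref{thm:test}). We then prove three structure theorems.

The first classifies the sharp classes that do not depend on the names of actions (Theorem \ref{thm:layers}). Such a class is sharp if and only if the agents can be arranged in layers, where each layer plays a weighted zero-sum polymatrix game determined by the earlier layers. If the class does not depend on the names of agents either, and agents interact at all, then \emph{the zero-sum polymatrix games are the only sharp class} (Corollary \ref{cor:anon}).

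The second applies to every class. If there are $N$ pure profiles, the space of all games has dimension at least $nN/2$, but a sharp class has dimension at most $N-1$. Thus uniqueness leaves room for just one free payoff function, whatever the number of agents. Equality holds exactly for decision trees built from single decision makers and two-agent zero-sum games (Theorem \ref{thm:dim}). This is an analogue for games of Gerstenhaber's theorem on spaces of nilpotent matrices \cite{Gerstenhaber}.

The third shows that parity alone detects zero-sum structure. Consider a game in general position on a connected network with an odd cycle, with at least three actions per agent. Its equilibria have even dimension for almost all costs if and only if it is a zero-sum polymatrix game after multiplying payoffs by nonzero weights. A sharp class on such a network that contains one game in general position is therefore weighted zero-sum (Theorem \ref{thm:rigid}). The proof uses a theorem of Loewy on principal minors \cite{Loewy}. The odd cycle is necessary (Proposition \ref{prop:bip}).

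Finally, we determine how many costs a zero-sum network needs. Equilibria are generically unique if and only if a certain matching covers the agents who have no costs (Theorem \ref{thm:matching}). For the complete network with no costs, this gives Bailey's two conditions.

\section{Notation}

Agent $i\in[n]$ has $k_i+1\ge2$ actions, which we identify with unit vectors. Its mixed strategies form a simplex $\cX_i$ of dimension $k_i$. Put
\[
\cX=\prod_i\cX_i,\qquad K=\sum_ik_i,\qquad N=\prod_i(k_i+1).
\]
Let $V_i\subset\R^{k_i+1}$ be the vectors with coordinate sum zero. Let $V_C=\bigoplus_{i\in C}V_i$ for $C\subseteq[n]$, and $V=V_{[n]}$. A \emph{switch} of agent $i$ is a difference of two of its actions. A \emph{deviation} at a pure profile $s$ is a switch of the form $a-s_i$.

Payoffs $u_i$ are extended multilinearly. The \emph{payoff field} $F:\cX\to V$ of the game $u$ is defined by $\langle F_i(x),\alpha\rangle=u_i(\alpha,x_{-i})$ for $\alpha\in V_i$. A profile $x$ is a Nash equilibrium if and only if
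\begin{equation}\tag{Nash Conditions}
\langle F(x),x'-x\rangle\le0\quad\text{for all }x'\in\cX .
\end{equation}
We identify games with the same field. That is, we ignore terms in $u_i$ that do not depend on the action of $i$, and all dimensions are counted after this identification. The space of all games then has dimension $\sum_iNk_i/(k_i+1)$.

A \emph{cost} is a constant field $b\in V$, and $u-b$ is the game with field $F-b$. A \emph{class} is a linear space $\cL$ of games containing all costs. It is \emph{sharp} if Lebesgue-almost every game in $\cL$ has exactly one equilibrium. The set of such games is semialgebraic, hence measurable.

Given nonzero weights $\lambda_i$, a game is \emph{$\lambda$-zero-sum polymatrix} if it can be written as
\begin{equation}\tag{Weighted Zero-Sum Game}\label{eq:zs}
u_i(x)=x_i^\intercal\Big(-b_i+\frac1{\lambda_i}\sum_{j\ne i}A^{(ij)}x_j\Big),\qquad A^{(ji)}=-(A^{(ij)})^\intercal .
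\end{equation}
For $\alpha\in V_i$ and $\beta\in V_j$ put $J_{\alpha\beta}(x)=\langle\alpha,DF(x)\beta\rangle$. This is $0$ if $i=j$ and $u_i(\alpha,\beta,x_{-ij})$ otherwise, so it does not depend on $x_i$ or $x_j$. A game is $\lambda$-zero-sum polymatrix exactly when all $J_{\alpha\beta}$ are constant and $\lambda_iJ_{\alpha\beta}=-\lambda_jJ_{\beta\alpha}$. For a pure profile $s$, we write $J(s)$ for the $K\times K$ matrix indexed by the deviations at $s$.

For a face $T$ of $\cX$, let $V^T$ be its space of directions and $P_T$ the orthogonal projection onto $V^T$. For $x\in T$ define
\begin{equation}\tag{Face Determinant}
D^u_T(x)=\det\big(-P_T\,DF(x)|_{V^T}\big),
\end{equation}
with value $1$ if $T$ is a vertex. In any basis of $V^T$ made of switches, $D_T^u(x)$ is a positive multiple of $\det(-J_{\alpha\beta}(x))$. In particular, the principal minors of $-J(s)$ correspond to the faces containing $s$. The \emph{dimension} of an equilibrium is that of the smallest face containing it.

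\section{A Roadmap for Recognizing Sharp Classes}

We begin by turning sharpness into a sign condition. The following lemma is standard index theory \cite{Shapley,GPS}. We include a proof, using Robinson's normal map \cite{Robinson}, to fix the signs.

\begin{lemma}\label{lem:index}
Let $u$ be a game.
\begin{enumerate}
\item[(a)] For almost every cost $b$, the game $u-b$ has finitely many equilibria. Each equilibrium $x$ has $D^u_T(x)\neq0$, where $T$ is its smallest face, and the signs of these numbers sum to $1$.
\item[(b)] Suppose $D^u_T(x)\ne0$ for some $x\in T$. Then for some cost $b$, every game near $u-b$ has an equilibrium in the relative interior of $T$ whose face determinant has the same sign.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate $\cX$ into $V$ and let $\Pi:V\to\cX$ be the nearest-point map. Put $\Phi(z)=z-\Pi(z)-F(\Pi(z))$. Then $\Pi$ is a bijection from the solutions of $\Phi(z)=-b$ to the equilibria of $u-b$. Since $\Phi$ differs from the identity by a bounded map, it is proper and has degree one.

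Outside finitely many hyperplanes, each $z$ lies in an open cell on which $\Pi$ is the affine projection onto a face $T$. There $D\Phi=(I-P_T)-DF\,P_T$, which has determinant $D_T^u(\Pi(z))$. The hyperplanes have null image, and the critical values are null by Sard's theorem. The degree formula gives (a).

For (b), move $x$ slightly into the relative interior of $T$. Choose $z$ in the open cell of $T$ with $\Pi(z)=x$, set $b=-\Phi(z)$, and apply the implicit function theorem.
\end{proof}

\begin{theorem}\label{thm:test}
A class $\cL$ is sharp if and only if $D_T^u(x)\ge0$ for all $u\in\cL$, all faces $T$ and all $x\in T$. If $\cL$ is sharp, then the following hold.
\begin{enumerate}
\item[(i)] \textbf{Parity.} $D^u_T\equiv0$ whenever $u\in\cL$ and $\dim T$ is odd. The equilibrium of almost every game in $\cL$ has even dimension.
\item[(ii)] \textbf{Opposition.} $J_{\alpha\beta}(s)J_{\beta\alpha}(s)\le0$ for all $u\in\cL$, pure profiles $s$ and switches $\alpha,\beta$.
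\item[(iii)] \textbf{Heredity.} The restriction of $\cL$ to any face is sharp. (Agents left with one action are dropped.)
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\cL$ contains the costs, Fubini's theorem shows that the conclusion of Lemma \ref{lem:index}(a) holds for almost every game in $\cL$. If no face determinant is negative, these games have exactly one equilibrium. If one is negative, Lemma \ref{lem:index}(b) gives an open subset of $\cL$ in which almost every game has at least three.

For (i), note that $-u\in\cL$ and $D_T^{-u}=(-1)^{\dim T}D_T^u$, and apply Lemma \ref{lem:index}(a). Statement (ii) is the sign condition on the square spanned by $\alpha$ and $\beta$. Statement (iii) holds because $D^u_T$ depends only on the restriction of $u$ to $T$.
\end{proof}

We will use opposition through one elementary observation. Two linear functionals whose product is never positive are linearly dependent, since otherwise they map onto $\R^2$. Consequently,
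\begin{equation}\label{eq:line}
\text{a subspace of }\R^S\text{ on which }a_ia_j\le0\text{ for all }i\ne j\text{ has dimension at most one.}
\end{equation}
A vector in such a subspace has at most two nonzero entries.

\section{Sharp Classes of Finite Games}

\subsection{Classes That Ignore the Names of Actions}

A class is \emph{invariant} if it is closed under permuting the actions of any one agent. Potential games, team games, graphical games and $n$-agent zero-sum games all give invariant classes once costs are added.

Let $P=(P_1,\dots,P_r)$ be an ordered partition of the agents into \emph{layers}, and let $\lambda>0$. Define $\cZ(P,\lambda)$ to be the class of games with two properties:
\begin{itemize}
\item the field $F_i$ of an agent does not depend on later layers;
\item for every profile of the earlier layers, each layer plays a \ref{eq:zs} with weights $\lambda$.
\end{itemize}
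The matrices and costs of a layer may depend arbitrarily on the actions of earlier layers, so these games need not be polymatrix.

\begin{theorem}\label{thm:layers}
An invariant class is sharp if and only if it is contained in $\cZ(P,\lambda)$ for some $P$ and some $\lambda>0$.
\end{theorem}

\begin{proof}
For a game in $\cZ(P,\lambda)$, the matrix $(J_{\alpha\beta}(x))$ of any face is block triangular by layers. Each diagonal block is a positive diagonal matrix times a skew-symmetric matrix. Thus $D_T^u\ge0$, and Theorem \ref{thm:test} gives sufficiency.

Conversely, let $\cL$ be invariant and sharp. For nonempty $S\subseteq[n]$, view $\mathcal W_S=\bigotimes_{i\in S}V_i$ as a space of functions of the actions of $S$. The space of all games is $\bigoplus_S\R^S\otimes\mathcal W_S$, where $a\otimes w$ pays $a_iw$ to each $i\in S$. The $\mathcal W_S$ are pairwise non-isomorphic, absolutely irreducible representations of the group of renamings. By Schur's lemma,
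\[
\cL=\bigoplus_SE_S\otimes\mathcal W_S\qquad\text{for some subspaces }E_S\subseteq\R^S .
\]
Put $\zeta_i=x_{i1}-x_{i2}$ and $\zeta^S=\prod_{i\in S}\zeta_i\in\mathcal W_S$. Opposition, applied to $a\otimes\zeta^S$, gives $a_ia_j\le0$ on $E_S$ for $i\ne j$. By \eqref{eq:line}, each nonzero $E_S$ is spanned by a vector $a^S$ with at most two nonzero entries.

Form a directed multigraph on the agents. For distinct $i,j\in S$ with $a_i^S\ne0$, draw an arc $j\to i$ with \emph{label} $S$ and \emph{gain} $-a^S_j/a^S_i\ge0$. Call a directed cycle \emph{bad} if the product of its gains is not $1$. We show that no bad cycle exists. Suppose otherwise, and take a shortest one.

\textbf{Each label meets the cycle only in the ends of its arc.} Suppose the label $S$ of the arc $j\to i$ contains a third agent $l$ of the cycle. If $a_l^S=0$, then $l\to i$ is an arc of gain zero. If $a^S_l\neq0$, then $a_j^S=0$, and $j\to l$ is an arc of gain zero. In either case that arc closes a shorter bad cycle.

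\textbf{The cycle violates Theorem \ref{thm:test}.} Number its agents $1,\dots,m$ cyclically, and let $p\to p+1$ have label $S_p$ and gain $q_p$. For $t\in\R^m$, the game
\[
\sum_pt_p\,\big(a^{S_p}/a^{S_p}_{p+1}\big)\otimes\zeta^{S_p}
\]
belongs to $\cL$. Consider the face on which the agents of the cycle mix their first two actions and all others play their first action. In the coordinates $\zeta$, arc $p$ contributes $t_p$ to $J_{p+1,p}$ and $-q_pt_p$ to $J_{p,p+1}$, and nothing else. If $m$ is odd, then
\[
\det J=\Big(1-\prod_pq_p\Big)\prod_pt_p,
\]
which contradicts parity. If $m$ is even, write $q_o,t_o$ and $q_e,t_e$ for the products over odd and even $p$. The two perfect matchings and the two orientations of the cycle give
\[
\det(-J)=q_ot_o^2+q_et_e^2-(1+q_oq_e)t_ot_e=(q_ot_o-t_e)(t_o-q_et_e).
\]
Direct calculation gives the same formula for $m=2$. Since $q_oq_e\ne1$, the two factors are independent linear forms in $(t_o,t_e)$. Their product is therefore negative for some $t$, a contradiction.

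\textbf{The layers.} Take the strongly connected components, in topological order, as layers. Every arc inside a layer lies on a cycle, so its gain $q$ is positive. All closed walks have gain product $1$. Hence there is $\lambda>0$ with $\lambda_i=q\lambda_j$ on every arc $j\to i$ inside a layer.

If $a_i^S\ne0$, then every other $j\in S$ has an arc to $i$, so $i$ lies in the last layer that meets $S$. If $j\in S$ is another agent of that layer, then $\lambda_ia_i^S+\lambda_ja_j^S=0$. So the support of $a^S$ is exactly the part of $S$ in that layer. Once earlier layers are fixed, a game in $E_S\otimes\mathcal W_S$ is thus either a cost of one agent or a $\lambda$-zero-sum game between two. Hence $\cL\subseteq\cZ(P,\lambda)$.
\end{proof}

\begin{corollary}\label{cor:anon}
Let $n\geq2$ and let all agents have the same number of actions. Exactly two sharp classes are closed under renaming both actions and agents: the costs alone, and the zero-sum polymatrix games.
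\end{corollary}

\begin{proof}
Now $E_S$ is preserved by all permutations of $S$. Hence $E_S=0$ for $|S|\ge3$. For pairs, either every $E_S$ is zero or every $E_S$ is spanned by $(1,-1)$.
\end{proof}

We remark that convexity can replace linearity in Theorem \ref{thm:layers}. Suppose a nonempty convex set of games is closed under adding costs and renaming actions. The renamings of a game $u$ sum to zero, so the set contains a negative multiple of each of its members. It is therefore a neighborhood of $0$ in its span. Since positive scaling preserves equilibria, uniqueness is generic in the set exactly when the span is sharp.

\subsection{Classes of Maximum Dimension}

We now drop invariance. Define \emph{tree classes} recursively, starting from the zero space when there are no agents.
\begin{itemize}
\item[] \textbf{Solo.} Choose an agent $i$ and, for each of its actions $a$, a tree class $\cL_a$ for the other agents. Take all games in which $F_i$ is constant and, when $i$ plays $a$, the others play a game in $\cL_a$.
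\item[] \textbf{Duel.} Choose two agents, positive weights for them, and one tree class $\cL'$ for the other agents. Take all games in which the two play a \ref{eq:zs} with these weights, unaffected by the others, and for each pair of their actions the others play a game in $\cL'$.
\end{itemize}

\begin{theorem}\label{thm:dim}
Every sharp class has dimension at most $N-1$. The sharp classes of dimension $N-1$ are exactly the tree classes.
\end{theorem}

Call a sharp class \emph{full} if its dimension is $N-1$. We first prove the bound, and then describe the full classes for two and three agents.

\begin{lemma}\label{lem:bound}
A sharp class has dimension at most $N-1$. The restriction of a full class to any face is full.
\end{lemma}

\begin{proof}
Fix a pure profile $o$. For $s\ne o$, let $S(s)=\{i:s_i\ne o_i\}$, and let $Q_s$ be the face on which each agent $i$ uses only $o_i$ and $s_i$. Every game has a unique expansion
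\[
u_i(x)=\sum_{s:\ i\in S(s)}c_i(s)\prod_{j\in S(s)}x_{j,s_j},\qquad c(s)\in\R^{S(s)} .
\]
Order the profiles so that each $s$ comes after the other vertices of $Q_s$. Let $E_s$ be the set of values of $c(s)$ on the games of $\cL$ whose earlier coefficients all vanish. Then $\dim\cL=\sum_{s\ne o}\dim E_s$.

On $Q_s$, such a game is $u_i=c_i(s)\prod_{j\in S(s)}x_{j,s_j}$. Opposition at $s$ gives $c_i(s)c_j(s)\le0$ for $i\ne j$. By \eqref{eq:line}, $\dim E_s\le1$, which proves the bound.

If $\cL$ is full, then $\dim E_s=1$ for every choice of $o$ and of the order. Given a face $T$, choose $o\in T$ and list the vertices of $T$ first. The restriction to $T$ keeps exactly their coefficients, so its dimension is the number of vertices of $T$ minus one.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\cL$ be full. For $i\ne j$ there are numbers $t_{ij}(s)=1-t_{ji}(s)\in[0,1]$, depending only on $s_{-ij}$, such that
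\[
J_{\alpha\beta}(s)=t_{ij}(s)\big(J_{\alpha\beta}(s)-J_{\beta\alpha}(s)\big)
\]
for all games in $\cL$ and all $\alpha\in V_i$, $\beta\in V_j$. The expression in parentheses ranges over all bilinear forms on $V_i\times V_j$.
\end{lemma}

\begin{proof}
Restrict to the face on which $s_{-ij}$ is fixed, and put $M(\alpha,\beta)=J_{\alpha\beta}-J_{\beta\alpha}$. By opposition, $M=0$ only for costs. By Lemma \ref{lem:bound}, the restricted class has dimension $k_ik_j$ modulo costs. So $M$ ranges over all bilinear forms.

For switches $\alpha,\beta$, opposition now gives $J_{\alpha\beta}=t(\alpha,\beta)M(\alpha,\beta)$ throughout the class, with $t(\alpha,\beta)\in[0,1]$. Three actions of $i$ give switches with $\alpha_1+\alpha_2+\alpha_3=0$. Then $\sum_pt(\alpha_p,\beta)M(\alpha_p,\beta)=0$ for every $M$, so the three values of $t$ agree. Thus $t$ does not depend on $\alpha$, and likewise not on $\beta$.
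\end{proof}

So $t_{ij}=0$ says that $i$ is unaffected by $j$, and $0<t_{ij}<1$ says that they play a weighted zero-sum game. The next lemma is where parity enters.

\begin{lemma}\label{lem:three}
A full class with three agents and two actions each has a \emph{head}: a set $H$ of one or two agents such that $t_{hm}\equiv0$ for $h\in H$ and $m\notin H$, and such that $t_{hh'}$ is a constant in $(0,1)$ if $H=\{h,h'\}$.
\end{lemma}

\begin{proof}
Let $y_l$ be the probability of the second action of $l$. For distinct $i,j,l$ we have $J_{ij}=a_{ij}+c_iy_l$, where $a_{ij}$ and $c_i$ are linear functionals on $\cL$. Parity says that
\[
J_{12}J_{23}J_{31}+J_{13}J_{32}J_{21}=0
\]
as a polynomial on $\cL\times\R^3$.

Suppose both products are nonzero polynomials. Comparing their degrees in each $y_l$ shows that the functionals $c_1,c_2,c_3$ are all zero or all nonzero. The coefficient of $y_1y_2y_3$ is $2c_1c_2c_3$, so they are all zero. By Lemma \ref{lem:two}, a game in $\cL$ is then determined modulo costs by the three numbers $a_{ij}-a_{ji}$. This gives $\dim\cL\le6<7$, a contradiction.

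So each product has a zero factor. By cyclic symmetry, assume $J_{12}\equiv0$. Lemma \ref{lem:two} excludes $J_{21}\equiv0$. If $J_{13}\equiv0$, take $H=\{1\}$. Otherwise $J_{32}\equiv0$, so agents $1$ and $3$ are unaffected by agent $2$, and $t_{13}$ is constant. Take $H=\{1\}$, $\{3\}$ or $\{1,3\}$ according to whether $t_{13}$ is $0$, $1$ or neither.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
The bound is Lemma \ref{lem:bound}. For the rest we use induction on $n$.

\textbf{Tree classes are full.} If the first agent or pair has $w$ pure profiles, the dimension is $(w-1)+w(N/w-1)=N-1$. For a solo, a face determinant is zero if agent $i$ mixes on the face, and otherwise it is a face determinant of some $\cL_a$. For a duel, it is the product of a face determinant of the duel and one of $\cL'$, because $\cL'$ is closed under averaging. So the class is sharp.

\textbf{A full class has a head at one profile.} Let $\cL$ be full and fix $s$. Say that $i$ \emph{precedes} $j$ if $t_{ij}(s)=0$. For any three agents, Lemma \ref{lem:three} applies to each cube through $s$ spanned by one deviation of each. The head of that cube consists of the agents in the triple who are preceded by nobody in the triple.

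If $m$ precedes $i$ and $i$ precedes $l$, the head of this triple is $\{m\}$, so $m$ precedes $l$. Precedence is thus a strict partial order, and some agent $i$ is preceded by nobody. If $i$ precedes everyone else, put $H=\{i\}$. Otherwise $0<t_{ij}(s)<1$ for some $j$, and we put $H=\{i,j\}$. In this case the head of every triple $\{i,j,l\}$ contains $i$, hence also $j$, and so equals $H$. In both cases, the members of $H$ precede all agents outside $H$.

\textbf{The head is the same at every profile.} Let $s'$ differ from $s$ only in the action of $l$. Let $h\in H$ and $m\ne h$. If $l\in\{h,m\}$, then $t_{hm}(s')=t_{hm}(s)$ by Lemma \ref{lem:two}. Otherwise take a cube on $\{h,m,l\}$ through $s$ and $s'$. Nobody precedes $h$ at $s$, so $h$ is in the head of this cube, and again $t_{hm}(s')=t_{hm}(s)$. Changing one action at a time, we find that $t_{hm}$ is constant. So the agents of $H$ are unaffected by the others, and if $|H|=2$ they play a zero-sum game with fixed positive weights.

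\textbf{The remaining agents.} For a pure profile $a$ of $H$, let $\cL_a$ be the restriction of $\cL$ to the face where $H$ plays $a$. It is full, hence a tree class by induction. Counting dimensions, $\cL$ consists of \emph{all} games with the given type of head whose restrictions lie in the $\cL_a$. If $|H|=1$, this is a solo.

If $|H|=2$, it remains to show that $\cL_a=\cL_{a'}$ for $a\ne a'$. Choose a square $T_0$ of the two agents that contains $a$ and $a'$, and a duel with $D_{T_0}>0$. Given $v\in\cL_a$ and $v'\in\cL_{a'}$, let the others play $4v$ at $a$, $4v'$ at $a'$, and $0$ elsewhere. This defines $u\in\cL$. At the center of $T_0$ the others play $v+v'$, so there
\[
D^u_{T_0\times T}=D_{T_0}\cdot D_T^{v+v'}
\]
for each face $T$ of the other agents. Hence $\cL_a+\cL_{a'}$ is sharp. By Lemma \ref{lem:bound} it equals both summands.
\end{proof}

\begin{corollary}
A sharp class of polymatrix games has dimension at most $K+\sum_{i<j}k_ik_j$. Equality holds if and only if it consists of all polymatrix games in some $\cZ(P,\lambda)$.
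\end{corollary}

\begin{proof}
By opposition, the forms $M$ from Lemma \ref{lem:two}, one for each pair of agents, determine the game modulo costs. This gives the bound. At equality these forms are arbitrary and independent, and each two-agent restriction is full. Lemma \ref{lem:two} then describes the class by constants $t_{ij}$, so the class is invariant. Now apply Theorem \ref{thm:layers}, noting that the polymatrix games in $\cZ(P,\lambda)$ form a sharp class of exactly this dimension.
\end{proof}

\subsection{Classes on Networks}

Our third structure theorem assumes neither invariance nor large dimension. A game is \emph{on} an undirected network $G$ if each $F_i$ depends only on the neighbors of $i$. It need not be polymatrix, and every game is on the complete network.

Assume $k_i\ge2$ for all $i$. Consider the block of $J(s)$ whose rows are the deviations of $i$ and whose columns are the deviations of the neighbors of $i$. The game is in \emph{general position} if, for all $s$ and $i$, this block has no zero entry and no two proportional columns. This holds for almost every game on $G$, and for almost every zero-sum polymatrix game on $G$.

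\begin{theorem}\label{thm:rigid}
Let $G$ be connected and contain an odd cycle, and let every agent have at least three actions.
\begin{enumerate}
\item[(a)] Let $u$ be a game on $G$ in general position. All equilibria of $u-b$ have even dimension for almost every $b$ if and only if $u$ is $\lambda$-zero-sum polymatrix for some nonzero weights $\lambda_i$.
\item[(b)] Let $\cL$ be a class of games on $G$ that contains a game in general position. Then $\cL$ is sharp if and only if, for a single $\lambda>0$, all its games are $\lambda$-zero-sum polymatrix.
\end{enumerate}
\end{theorem}

Parity says that $J(s)$ and $-J(s)$ have the same principal minors. We combine this with the following result.

\begin{lemma}[Loewy \cite{Loewy}]\label{lem:loewy}
Let $A$ and $B$ be real square matrices of order at least $4$ with equal corresponding principal minors. Suppose that $A$ is irreducible. Suppose also that for every partition of the indices into sets $I,I'$ of size at least $2$, one of the blocks $A[I,I']$ and $A[I',I]$ has rank at least $2$. Then $B$ or $B^\intercal$ equals $\Delta A\Delta^{-1}$ for an invertible real diagonal matrix $\Delta$.
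\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Skew-symmetric matrices of odd order are singular, so sufficiency in (a) follows from Lemma \ref{lem:index}(a). Sufficiency in (b) follows from Theorem \ref{thm:test}.

For necessity, let $u$ be the game in general position. Its odd face determinants vanish, by Lemma \ref{lem:index}(b) in case (a) and by Theorem \ref{thm:test} in case (b). Note that an entry of $J(s)$ is nonzero exactly when the two agents involved are adjacent. In particular $J(s)$ is irreducible.

\textbf{Step 1: weights on deviations.} We check the rank hypothesis of Lemma \ref{lem:loewy} for $J(s)$. Suppose both blocks of a partition $I,I'$ have rank at most $1$. Call an agent \emph{split} if it has deviations on both sides.

By general position, the neighbors of an unsplit agent have in total at most one deviation on the side opposite to it. So adjacent unsplit agents lie on the same side.

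Suppose $i$ is split, with deviations $\alpha\in I$ and $\alpha'\in I'$. If its neighbors had deviations $\beta\in I$ and $\gamma\in I'$, then rows $\alpha,\beta$ and columns $\alpha',\gamma$ would have rank $2$, because $J_{\alpha\alpha'}=0$. So the neighbors of $i$ are unsplit and lie on one side.

By connectivity, all unsplit agents lie on one side, say $I$. Then $I'$ contains two deviations of split agents. Their columns in $J[I,I']$ are nonzero. They have disjoint supports, since an unsplit agent is adjacent to at most one deviation in $I'$. So this block has rank at least $2$, a contradiction.

Apply Lemma \ref{lem:loewy} to $J(s)$ and $-J(s)$, with $\Delta=\operatorname{diag}(d_\alpha)$. The alternative $-J=\Delta J\Delta^{-1}$ would give $d_\alpha=-d_\beta$ for all deviations of adjacent agents, which is impossible around an odd cycle. Therefore
\begin{equation}\label{eq:weights}
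d_\alpha(s)J_{\alpha\beta}(s)=-d_\beta(s)J_{\beta\alpha}(s)\qquad\text{for all deviations }\alpha,\beta\text{ at }s .
\end{equation}

\textbf{Step 2: the weight depends only on the agent.} Fix $j$, a neighbor $i$, the profile $s_{-j}$, and three actions of $j$ with switches $\beta_1+\beta_2+\beta_3=0$. Let $\alpha$ range over the deviations of $i$. Any two of the $\beta_p$ are, up to sign, deviations at a common profile. By \eqref{eq:weights} at these profiles, the ratios $J_{\beta_p\alpha}/J_{\alpha\beta_p}$ factor as $r_\alpha q_p$ with nonzero factors. Bilinearity gives
\[
\sum_pJ_{\alpha\beta_p}=0\qquad\text{and}\qquad\sum_pq_pJ_{\alpha\beta_p}=\frac1{r_\alpha}\sum_pJ_{\beta_p\alpha}=0\qquad\text{for all }\alpha .
\]
By general position, the three columns $(J_{\alpha\beta_p})_\alpha$ have rank $2$, so $q_1=q_2=q_3$. Thus $d_\beta(s)$ has the same value $\lambda_j(s)$ for all deviations $\beta$ of $j$.

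\textbf{Step 3: there are no three-agent interactions.} Let $\alpha,\beta,\delta$ be deviations at $s$ of distinct agents $i,j,l$. Put $c_h=u_h(\alpha,\beta,\delta,s_{-ijl})$ and $s'=s+\delta$. Then
\begin{equation}\label{eq:third}
J_{\alpha\beta}(s')=J_{\alpha\beta}(s)+c_i,\qquad J_{\beta\alpha}(s')=J_{\beta\alpha}(s)+c_j .
\end{equation}
Scale the weights at $s'$ so that $\lambda_l(s')=\lambda_l(s)$. The interactions of $l$ with its neighbors are the same at $s$ and $s'$, so the weights of these neighbors are also the same.

We claim that $c_i=0$. This is clear unless $j$ and $l$ are both neighbors of $i$, so assume that they are.

If $j$ and $l$ are adjacent, then \eqref{eq:weights} and \eqref{eq:third} give $\lambda_i(s)c_i=-\lambda_j(s)c_j$. By symmetry, the same holds for the other two pairs. Three numbers that are pairwise opposite are zero.

If $j$ and $l$ are not adjacent, then $c_j=0$. The same equations give $c_i=\kappa J_{\alpha\beta}(s)$, where $\kappa=\lambda_j(s')/\lambda_j(s)-1$ does not depend on $\alpha$. Exchanging $j$ and $l$ gives $c_i=\kappa'J_{\alpha\delta}(s)$, with $\kappa'$ independent of $\alpha$. As $\alpha$ varies, the columns of $\beta$ and $\delta$ are linearly independent by general position. So $\kappa=0$ and $c_i=0$.

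Hence $DF$ is constant, and \eqref{eq:weights} at any one profile shows that $u$ is $\lambda$-zero-sum polymatrix. This proves (a).

\textbf{Step 4: the whole class.} In case (b), opposition shows that adjacent weights have the same sign, so we may take $\lambda>0$. For deviations $\alpha,\beta$ of adjacent agents $i,j$, the functionals $J_{\alpha\beta}(s)$ and $J_{\beta\alpha}(s)$ on $\cL$ are linearly dependent, and both are nonzero at $u$. So $\lambda_iJ_{\alpha\beta}(s)=-\lambda_jJ_{\beta\alpha}(s)$ on all of $\cL$. For non-adjacent agents both sides vanish. By \eqref{eq:third}, in any game of $\cL$ the numbers $\lambda_ic_i,\lambda_jc_j,\lambda_lc_l$ are pairwise opposite, hence zero. Thus every game in $\cL$ is $\lambda$-zero-sum polymatrix.
\end{proof}

Without an odd cycle, parity holds automatically and the theorem fails.

\begin{proposition}\label{prop:bip}
If $G$ is bipartite, there is a nonempty open set of games $u$ on $G$ such that $u$ and the costs span a sharp class.
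\end{proposition}

\begin{proof}
Fix a basis of switches for a face $T$, and join two switches if their agents are adjacent. This graph is bipartite. If it has no perfect matching, then $D_T\equiv0$ for every game on $G$. This covers all odd faces. If it has a perfect matching, then $D_T$ is a positive constant for almost every zero-sum polymatrix game on $G$. Choose one game with this property for all such faces. By compactness, these determinants stay positive for all nearby games on $G$. Since these faces have even dimension, Theorem \ref{thm:test} applies to all multiples of such a game.
\end{proof}

If $G$ has an edge and all $k_i\ge2$, almost no game in this open set is weighted zero-sum.

\section{Recovering Uniqueness with Few Costs}

So far, all costs were free to vary. In that setting the odd-dimensional equilibria discussed in \cite[Section 4.3]{Bailey} occur only in a null set of zero-sum games. We now show exactly when Bailey's obstructions return as costs are removed.

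Translate $\cX$ so that the uniform profile is $0\in V$. Fix a network $G$ and a set $C$ of agents, and let $R=[n]\setminus C$. Consider the linear space of games
\begin{equation}\tag{Zero-Sum Network Game}\label{eq:net}
F(z)=Az-b,\qquad b\in V_C,
\end{equation}
where $A$ is a skew-symmetric operator on $V$ whose nonzero blocks lie on edges of $G$. The agents in $R$ have no costs, in the sense that they are indifferent when all others play uniformly.

\begin{theorem}\label{thm:matching}
Almost every \ref{eq:net} has a unique equilibrium in $\cX$ if and only if there are integers $m_e\ge0$ on the edges of $G$ such that $\sum_{e\ni i}m_e\le k_i$ for all $i$, with equality for all $i\in R$.
\end{theorem}

\begin{proof}
Replace each agent $i$ by $k_i$ copies, joined to all copies of its neighbors. The condition says that some matching covers all copies of $R$. A set of columns of a skew-symmetric matrix is independent exactly when it lies in the index set of a nonsingular principal submatrix. By Tutte \cite{Tutte}, a principal submatrix of the generic $A$ is nonsingular exactly when its indices have a perfect matching. So the condition is equivalent to
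\begin{equation}\label{eq:ker}
\ker A\cap V_R=0\quad\text{for almost every }A .
\end{equation}
We use the following identity twice. If $\langle v,A'z\rangle=0$ for every admissible operator $A'$, then
\begin{equation}\label{eq:edge}
v_iz_j^\intercal=z_iv_j^\intercal\quad\text{for every edge }ij .
\end{equation}

\textbf{Sufficiency.} Suppose that a set of games of positive measure has several equilibria. The field is monotone, so the equilibria form a convex set, and two of them lie in the relative interior of one face. Semialgebraic sets admit semialgebraic selections, which are smooth off a set of lower dimension \cite{BCR}. So on some open set of pairs $(A,b)$ there are distinct equilibria $z$ and $z+v$, depending smoothly on $(A,b)$, in the relative interior of a fixed face $T$.

We have $P_T(Az-b)=0$ and $P_TAv=0$. Differentiate the first equation in a direction $(A',b')$ and pair it with $v$. The derivative $z'$ lies in $V^T$, so $\langle v,Az'\rangle=-\langle Av,z'\rangle=0$. Hence $\langle v,A'z-b'\rangle=0$. This gives $v\in V_R$ and \eqref{eq:edge}.

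If $j$ has a neighbor $i$ with $v_i\ne0$, then $z_j$ is a multiple of $v_j$ by \eqref{eq:edge}. The affine hull of the face $T_j$ therefore contains the center of $\cX_j$. So $T_j=\cX_j$ and $(Av)_j=0$. For all other $j$, we have $(Av)_j=0$ trivially. Thus $0\ne v\in\ker A\cap V_R$ on an open set, contradicting \eqref{eq:ker}.

\textbf{Necessity.} If \eqref{eq:ker} fails, then $\ker A\cap V_R\ne0$ for every $A$. Let $W=(AV_R)^\perp$, and let $Z$ be the set of agents on which every vector of $W$ vanishes. Put
\[
Y=\{y\in V_R:Ay\in V_Z\}.
\]
Let $Q\subseteq R$ be the set of agents on which some vector of $Y$ is nonzero, and let $O=[n]\setminus(Q\cup Z)$. Since $V_Z\subseteq W^\perp$, the map $A:Y\to V_Z$ is onto.

The sets $Z,Q$ and the dimensions of $W,Y$ are determined by ranks of matrices that are linear in $A$, so they have generic values. Let $\mathcal U$ be the interior of the set of operators at which they take these values. It is dense, and it is preserved by rescaling the rows and columns of any agent.

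Take $A\in\mathcal U$, a local smooth section $y$ of $Y$, and $w\in W$. Differentiating $Ay\in V_Z$ and pairing with $w$ gives $\langle w,A'y\rangle=0$. By \eqref{eq:edge}, $w_iy_j^\intercal=y_iw_j^\intercal$ on each edge. If $i\in Q$ and $j\notin Q$, this forces $w_j=0$ for all $w\in W$, so $j\in Z$. Hence no edge joins $Q$ to $O$.

Let $z_O\in V_O$ be an equilibrium of the game among the agents of $O$ when all others play $0$. Let $f=(Az_O-b)_Z$, and let $y\in Y$ be the shortest vector with $Ay=-f$. Take any $v\in\ker A\cap V_R$, and note that $v\in Y$. At $z_O+y+v$, the field vanishes on $Q\cup Z$, and on $O$ it is the same as at $z_O$. If $y$ is small, then this profile lies in $\cX$ for all small $v$, and we obtain a continuum of equilibria.

It remains to make $y$ small on an open set. Multiply the rows and columns of $O$, and also $b$, by a small $\varepsilon>0$. This keeps $A$ in $\mathcal U$ and leaves the map $A:Y\to V_Z$ unchanged, while $|f|$ is at most a constant times $\varepsilon$ for every possible $z_O$. The right inverse of $A:Y\to V_Z$ used above is continuous on $\mathcal U$. So $y$ is small for all nearby games as well.
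\end{proof}

If $C=[n]$, the condition always holds. If $C=\emptyset$ and $G$ is complete, it asks that $(k_i)$ be the degree sequence of a loopless multigraph. This means that $K$ is even and $k_i\le K/2$ for all $i$, which are the conditions of \cite{Bailey}.

\section{Conclusions}

In a linear class of finite games with freely varying costs, generic uniqueness forces equilibria to have even dimension. We used this to classify the sharp classes that ignore the names of actions, those of maximum dimension, and those that contain a game in general position on a connected non-bipartite network with at least three actions per agent. In each case, agents who influence one another do so through weighted zero-sum games. We have not classified all sharp classes. Proposition \ref{prop:bip} shows that a complete list must also include classes on bipartite networks that are not zero-sum.

\end{document}
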